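# A Discrepancy Theorem for Walrasian Equilibria: Imbalance and Regret of Demand Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walrasian equilibria with indivisible goods exist for all concave valuations of a demand type exactly when the type is unimodular. We determine, up to polylogarithmic factors in the number $m$ of goods, how far from equilibrium a market of any other type can be. We assume that valuations are concave and that the type contains the unit vectors. If $h$ is the hereditary discrepancy of the type, then the worst-case change in supply per good needed to restore equilibrium lies between $(h-1)/2$ and $O(\log^3 m)(h-1)$. This holds for any number of players and any bundle sizes.

Hereditary discrepancy also governs the minimal regret under exact market clearing, up to a polylogarithmic factor and an additive term worth one unit of each good. We prove this for markets with a dealer whose cost is a norm. For monotone markets with bounded marginal values, we prove the upper bound for all types, and the lower bound for $\{0,\pm1\}$-types closed under zeroing entries.

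The main tool extends Banaszczyk's vector balancing theorem from cubes to all lattice polytopes, losing a factor $O(\log^{3/2})$ of the dimension. For 0/1 polytopes we avoid this loss and obtain polynomial-time algorithms from demand and valuation oracles.

## 1. Introduction

Consider $m$ indivisible goods with supply $u\in\mathbb Z^m$, and $n$ players with valuations $\pi_i:X_i\to\mathbb R$ on finite sets $X_i\subset\mathbb Z^m$. A *Walrasian equilibrium* consists of prices $\lambda$ and bundles $x_i\in X_i$ such that

- (a) each $x_i$ maximizes $\pi_i(z)-\lambda^\top z$ over $X_i$, and
- (b) $\sum_i x_i=u$.

When no equilibrium exists, one condition has to give. Keeping (a) leaves an *imbalance* between demand and supply. Keeping (b) leaves *regret*, the total utility that the players forgo at the given prices. Duguet, Harks, Schmidt, and Schwarz (2025) proposed minimizing this regret and expressed its minimum, for each single market, as an integrality gap. Their formula raises the question of which property of preferences keeps the gap small.

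For a gap of zero the answer is known. The *demand type* $\mathcal D$ lists the directions in which a player's demand can switch as prices move. By the Unimodularity Theorem (Danilov, Koshevoy, and Murota 2001; Baldwin and Klemperer 2019), equilibrium is guaranteed for concave valuations of type $\mathcal D$ if and only if $\mathcal D$ is unimodular. That theorem does not distinguish a type that misses equilibrium by one unit from a type that misses it by thousands.

### 1.1. Our Results

We show that the relevant quantity is the *hereditary discrepancy*
$$\operatorname{hd}(\mathcal D)=\max_{B\subseteq\mathcal D}\ \min_{\varepsilon\in\{\pm1\}^B}\Big\|\sum_{d\in B}\varepsilon_d\,d\Big\|.$$
Throughout, valuations are concave and demand types contain the unit vectors. A subscript $1$ or $\infty$ specifies the norm, and $C$ denotes absolute constants.

#### Characterization Results

Let $\operatorname{imb}(\mathcal D)$ be the worst case, over markets of type $\mathcal D$, of the distance from $u$ to a supply that admits an equilibrium.

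**Theorem 3.1 (Informal).** *For every demand type,*
$$\tfrac12\big(\operatorname{hd}_\infty(\mathcal D)-1\big)\le \operatorname{imb}_\infty(\mathcal D)\le C\log^3(2m)\big(\operatorname{hd}_\infty(\mathcal D)-1\big).$$

Unimodular types are those with $\operatorname{hd}_\infty=1$, so this is a quantitative form of the Unimodularity Theorem. The lower bound is elementary and uses players with only two bundles each. The upper bound says that arbitrary concave valuations are never much worse. It rests on a geometric result of independent interest.

**Theorem 3.3 (Informal).** *Let $P$ be an $r$-dimensional lattice polytope whose edges are parallel to lattice vectors of Euclidean length at most one. In every norm, each point of $P$ is within $C\log^{3/2}(2r)\,\mathbb E\|g\|$ of a lattice point of $P$, where $g$ is a standard Gaussian vector.*

The difficulty is to stay inside $P$. A move towards a nearby lattice point may hit a facet, and starting afresh on each new face loses a factor $r$. We construct a random walk whose variance in each direction is charged to the loss of that direction from the current face.

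#### Regret Bounds

**Theorems 4.1 and 4.2 (Informal).**

- (a) *Suppose that a dealer absorbs any net trade $x_0$ at cost $\|x_0\|$. The worst-case minimal regret of type $\mathcal D$ lies between $(\operatorname{hd}(\mathcal D)-\kappa)/2$ and $C\log^5(2m)\operatorname{hd}(\mathcal D)$, where $\kappa$ is the largest norm of a point of $[-1,1]^m$.*
- (b) *In monotone markets with marginal values at most one, the minimal regret is at most $C\log^5(2m)\operatorname{hd}_1(\mathcal D)$. If $\mathcal D\subseteq\{0,\pm1\}^m$ is closed under zeroing entries, it can be as large as $\operatorname{hd}_1(\mathcal D)/4-m/2$.*

For monotone markets, Duguet et al. (2025) give the bound $\min\{m,n\}\max_{i,z}\pi_i(z)$. It needs no concavity, but it grows with the value of whole bundles. Our bound depends only on marginal values and the demand type.

#### Polynomial-Time Algorithms

**Theorem 5.1 and Corollary 5.2 (Informal).** *Every point of a 0/1 polytope can be rounded to a random vertex with an unbiased error that is subgaussian at the scale of the longest edge, in any Euclidean metric.*

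*Suppose that each player wants at most one unit of each good and that each demand switch involves at most $s$ goods. With rational data and demand and valuation oracles, one can efficiently reach expected imbalance $O(\sqrt{s\log(2m)})$ per good. In monotone markets with marginal values at most one, one can reach expected regret $O(m\sqrt s)$.*

The regret bound is optimal up to a constant factor once $s$ exceeds an absolute constant (Corollary 6.3).

#### Applications

Different unimodular types are generally incompatible: a market containing players from two of them may have no equilibrium. Corollary 3.2 shows that mixing $k$ such types causes an imbalance of only $O(\sqrt k\log^3(2m))$ per good. It also treats time-indexed goods, as in electricity markets. There the bound depends on the number of unit ramps in a demand switch and only polylogarithmically on the length of the horizon.

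We do not know whether the polylogarithmic factors are necessary. Because of the additive terms, our bounds also do not determine the regret of types for which it is worth less than one unit of each good.

### 1.2. Related Work

#### 1.2.1. Existence and Relaxations of Walrasian Equilibria

Kelso and Crawford (1982) proved existence for gross substitutes, the best-known unimodular type. For general preferences, Starr (1969) bounded the imbalance by the Shapley–Folkman lemma, and Budish (2011) did so for combinatorial assignment in terms of bundle sizes.

The closest earlier result is due to Nguyen and Vohra (2024). They bound the excess demand per good by $s-1$ when demand switches involve at most $s$ units, and they allow income effects. Their bound is independent of $m$ and is stronger than ours for small $s$. However, sparsity does not characterize the imbalance, since a unimodular type can have $s=m$. We know of no earlier bound that is nearly tight for every demand type.

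#### 1.2.2. Discrepancy and Rounding

Lovász, Spencer, and Vesztergombi (1986) related hereditary discrepancy to rounding in a cube. For parallelepipeds, Theorem 3.3 holds without the logarithm by Banaszczyk (1998), and sharper maximum-norm bounds are known in that case; see Bansal and Jiang (2025). Bansal and Nagarajan (2016) treat discrepancy rounding in matroid polytopes. The comparisons between Gaussian bounds and hereditary discrepancy that we use are due to Matoušek, Nikolov, and Talwar (2020) and Dadush et al. (2018).

Our general walk builds on walks through faces (Lovett and Meka 2015) and on projections of Gaussian vectors (Rothvoss 2017). The new ingredient is the repeated projection of residuals in Lemma 3.4. Our walk for 0/1 polytopes extends the Gram–Schmidt walk of Bansal et al. (2019) from the cube. Its analysis uses the orthogonal decomposition found there and in Harshaw et al. (2024).

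## 2. Model

A market consists of nonempty finite sets $X_i\subset\mathbb Z^m$, valuations $\pi_i:X_i\to\mathbb R$, and a supply $u\in\mathbb Z^m\cap\sum_i\operatorname{conv}X_i$. Negative entries represent sales. For $\lambda\in\mathbb R^m$, let
$$v_i(\lambda)=\max_{z\in X_i}\{\pi_i(z)-\lambda^\top z\},$$
and let $D_i(\lambda)$ be the set of maximizers. We write
$$\ell(x)=\sum_i x_i,\qquad \mu(\lambda)=\sum_i v_i(\lambda)+\lambda^\top u,\qquad \operatorname{Reg}(x,\lambda)=\sum_i\big(v_i(\lambda)-\pi_i(x_i)+\lambda^\top x_i\big).$$
The function $\mu$ is convex and polyhedral, with subdifferential
$$\partial\mu(\lambda)=u-\sum_i\operatorname{conv}D_i(\lambda).\tag{1}$$
A pair $(x,\lambda)$ with $\ell(x)=u$ and $\operatorname{Reg}(x,\lambda)\le\Delta$ is a *$\Delta$-regret Walrasian equilibrium*.

**Definition 2.1 (Demand Types).** A *demand type* is a finite set $\mathcal D\subset\mathbb Z^m$ of primitive vectors containing $e_1,\dots,e_m$. A market is *of type $\mathcal D$* if the following hold for all $i$ and $\lambda$.

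- (a) Every edge of $\operatorname{conv}D_i(\lambda)$ is parallel to a vector in $\mathcal D$.
- (b) $D_i(\lambda)=\mathbb Z^m\cap\operatorname{conv}D_i(\lambda)$.

Condition (b) is the concavity assumption of the Unimodularity Theorem. It is automatic if $X_i\subseteq\{0,1\}^m$. It cannot be dropped, as $X_1=\{0,2Ke_1\}$ and $u=Ke_1$ show for large $K$.

**Definition 2.2 (Imbalance).** Fix a norm $\|\cdot\|$. The *imbalance* of a market is the minimum of $\|\ell(z)-u\|$ over all $\lambda$ and all $z_i\in D_i(\lambda)$. Its supremum over markets of type $\mathcal D$ is $\operatorname{imb}(\mathcal D)$.

We write $|\cdot|$ for the Euclidean norm and $g$ for a standard Gaussian vector, and we set $\kappa=\max\{\|a\|:a\in[-1,1]^m\}$. An invertible matrix $S$ is *admissible* for $\mathcal D$ if $|S^{-1}d|\le1$ for all $d\in\mathcal D$. Equivalently, $dd^\top\preceq SS^\top$. Taking infima over admissible matrices, define
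$$\Gamma(\mathcal D)=\inf_S\mathbb E\|Sg\|,\qquad \gamma_2(\mathcal D)=\inf_S\max_j|S^\top e_j|.$$
The usual bound on Gaussian maxima gives $\Gamma_\infty\le\sqrt{2\log(2m)}\,\gamma_2$. We use four published results.

- **(F1)** $\mathcal D$ is unimodular if and only if $\operatorname{hd}_\infty(\mathcal D)=1$ (Ghouila-Houri 1962). Here unimodularity equals total unimodularity, because $\mathcal D$ contains the unit vectors. In this case $\operatorname{imb}(\mathcal D)=0$ (Danilov et al. 2001; Baldwin and Klemperer 2019).
- **(F2)** $\gamma_2(\mathcal D)\le C\log(2m)\operatorname{hd}_\infty(\mathcal D)$ (Matoušek et al. 2020; see also Bansal and Nikolov 2026, Theorem 7.17).
- **(F3)** $\Gamma(\mathcal D)\le C\log^{7/2}(2m)\operatorname{hd}(\mathcal D)$ in every norm (Dadush et al. 2018). They show that $\Gamma$ is within $O(\log^{5/2}(2m))$ of the vector balancing constant of $\operatorname{conv}(\pm\mathcal D)$, and that this constant is within $O(\log(2m))$ of $\operatorname{hd}(\mathcal D)$.
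- **(F4)** If a full-rank lattice is generated by vectors of Euclidean length at most one, then each of its translates meets every closed convex set of standard Gaussian measure at least $1/2$ (Banaszczyk and Szarek 1997).

## 3. Characterizing the Imbalance

**Theorem 3.1.** *Let $\mathcal D$ be a demand type.*

*(a) We have $\operatorname{imb}_\infty(\mathcal D)\le C\log^2(2m)\gamma_2(\mathcal D)$ and*
$$\tfrac12(\operatorname{hd}_\infty(\mathcal D)-1)\le\operatorname{imb}_\infty(\mathcal D)\le C\log^3(2m)(\operatorname{hd}_\infty(\mathcal D)-1).$$

*(b) In every norm,*
$$\tfrac12(\operatorname{hd}(\mathcal D)-\kappa)\le\operatorname{imb}(\mathcal D)\le C\log^5(2m)\operatorname{hd}(\mathcal D).$$

We record two consequences before giving the proof.

**Corollary 3.2.**

*(a) If $\mathcal D$ is a union of $k$ unimodular demand types, then $\operatorname{imb}_\infty(\mathcal D)\le C\sqrt k\log^3(2m)$. For $k\le m$, some such union has imbalance at least $(\sqrt{k/2}-1)/2$.*

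*(b) If every $d\in\mathcal D$ satisfies $\sum_{j=1}^m|d_j-d_{j-1}|\le q$, where $d_0=0$, then $\operatorname{imb}_\infty(\mathcal D)\le Cq\log^3(2m)$.*

*Proof.* (a) By (F1) and (F2), each of the $k$ types has an admissible matrix $S_i$ whose rows have length at most $C\log(2m)$. The matrix $(\sum_iS_iS_i^\top)^{1/2}$ is admissible for the union, and its rows have length at most $C\sqrt k\log(2m)$.

For the lower bound, take a Hadamard matrix of order $k'\in(k/2,k]$ and pad its columns with zeros. Each column forms a unimodular type with the unit vectors. Every signed sum of the columns has Euclidean length $k'$, and hence maximum norm at least $\sqrt{k'}$.

(b) The indicator vectors of intervals form a unimodular type. Each $d$ is a signed sum of at most $q$ of them, so $\gamma_2(\mathcal D)\le Cq\log(2m)$. ∎

### 3.1. Rounding in Lattice Polytopes

Let $E$ be a Euclidean space of dimension $r\ge1$ with a further norm $\|\cdot\|$. Put $\omega=\mathbb E\|g\|$, where $g$ is standard Gaussian in $E$.

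**Theorem 3.3.** *Let $\Lambda\subset E$ be a lattice and $P$ a polytope with vertices in $\Lambda$. Suppose that each edge of $P$ is parallel to a nonzero vector of $\Lambda$ of Euclidean length at most one. For every $x\in P$ there is $z\in P\cap\Lambda$ with*
$$\|z-x\|\le C\log^{3/2}(2r)\,\omega.$$

For a point $y$ of a polytope, let $F(y)$ be the face containing $y$ in its relative interior. Let $V(y)$ be the linear span of $F(y)-y$, and let $\Pi(y)$ be the orthogonal projector onto $V(y)$. We call $y$ *deep* if
$$\Pr[\,y+\Pi(y)g\in F(y)\,]\ge 3/4.$$
In particular, vertices are deep. At a deep point, (F4) supplies a nearby lattice point of the same face, so our task is to reach a deep point. This task does not involve the lattice.

Set
$$M=1024r,\qquad T=\lceil\log_2(M+1)\rceil,\qquad \sigma=2T,\qquad w_t=\frac{2^t}{2^T-1}\quad(0\le t<T).$$
The weights $w_t$ sum to one and satisfy $w_0\le1/M$ and $w_{T-1}\ge1/2$.

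**Lemma 3.4.** *Suppose that $y\in P$ is not deep. There are $\sigma$-Lipschitz, piecewise affine maps $f_0,\dots,f_{T-1}:E\to F(y)-y$ with $\mathbb Ef_t(g)=0$ and the following property. Draw $t$ with probability $w_t$, independently of $g$. Let $J$ be the Jacobian of $f_t$ at $g$, and let $N=\Pi(y)-\Pi(y+f_t(g))$. Then*
$$\mathbb E\,JJ^\top\preceq\sigma^2\big(2w_0I+6\,\mathbb EN\big)\qquad\text{and}\qquad\mathbb E\operatorname{tr}N\ge\frac1{128}.\tag{2}$$

The matrix $N$ projects onto the directions that the step removes from the face.

*Proof.* Write $V=V(y)$ and $Q=F(y)-y$, so that $0$ is interior to $Q$ in $V$. Let $p_Q:V\to Q$ be the nearest-point map. Define functions of $g$ recursively by
$$\rho_0=\sigma\Pi(y)g,\qquad f_t=p_Q(\rho_t+b_t),\qquad\rho_{t+1}=\rho_t-f_t.$$
The deterministic shift $b_t\in V$ is chosen so that $\mathbb Ef_t=0$. Consequently, all $\rho_t$ have mean zero.

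To see that the shift exists, consider
$$\psi(a)=\max_{q\in Q}\{\langle a,q\rangle-|q|^2/2\}.$$
This function is convex, has gradient $p_Q$, and is coercive because $0$ is interior to $Q$. By Jensen's inequality, $\mathbb E\psi(\rho_t+b)\ge\psi(b)$. The left side therefore attains its minimum over $b$, and its gradient $\mathbb Ep_Q(\rho_t+b)$ vanishes there. We take the minimizer of least Euclidean norm, which depends measurably on $y$.

*The covariance bound.* All these maps are continuous and piecewise affine. Write the Jacobian of $\rho_t$ as $\sigma A_t$, and put $N_t=\Pi(y)-\Pi(y+f_t)$.

Outside finitely many hyperplanes, the face $F(y+f_t)$ is locally constant in $g$. There $f_t$ is the orthogonal projection of $\rho_t+b_t$ onto the affine hull of the corresponding face of $Q$. Its Jacobian $J_t$ thus satisfies
$$J_t=\sigma\Pi(y+f_t)A_t=\sigma(A_t-A_{t+1}),\qquad A_{t+1}=N_tA_t.$$
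Since $A_0=\Pi(y)$, every $A_t$ is a contraction. Hence $f_t$ is $\sigma$-Lipschitz and $A_{t+1}A_{t+1}^\top\preceq N_t$. With $N_{-1}=I$, we obtain
$$J_tJ_t^\top\preceq2\sigma^2(A_tA_t^\top+A_{t+1}A_{t+1}^\top)\preceq2\sigma^2(N_{t-1}+N_t).$$
Averaging over $t$ and using $w_{t+1}=2w_t$ proves the first inequality in (2).

*The loss of dimension.* Suppose that $\mathbb E|\rho_T|^2\le\sigma^2/64$. We always have $\rho_0-\rho_T=\sum_tf_t\in TQ$, and also $0\in TQ$. For each unit vector $a\in V$, it follows that
$$\max_{q\in TQ}\langle a,q\rangle\ge\mathbb E\,\langle a,\rho_0-\rho_T\rangle_+\ge\frac{\sigma}{\sqrt{2\pi}}-\frac\sigma8>\frac\sigma4.$$
Thus $TQ$ contains the ball of radius $\sigma/4$ in $V$. By Markov's inequality, $\rho_T$ lies in this ball with probability at least $3/4$. On that event $\rho_0\in2TQ=\sigma Q$. This makes $y$ deep, a contradiction.

The Gaussian Poincaré inequality now gives
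$$\frac{\sigma^2}{64}<\mathbb E|\rho_T|^2\le\sigma^2\,\mathbb E\operatorname{tr}A_TA_T^\top\le\sigma^2\,\mathbb E\operatorname{tr}N_{T-1}.$$
Since $w_{T-1}\ge1/2$, the second inequality in (2) follows. ∎

**Proposition 3.5.** *For every polytope $P\subset E$ and every $x\in P$, there is a deep point $y\in P$ with $\|y-x\|\le C\log^{3/2}(2r)\,\omega$.*

*Proof.* Start at $y_0=x$ and perform $M$ steps. If $y_{k-1}$ is deep, put $y_k=y_{k-1}$. Otherwise apply Lemma 3.4 at $y_{k-1}$ with fresh randomness, and put $y_k=y_{k-1}+f_t(g)$. Let $N^{(k)}=\Pi(y_{k-1})-\Pi(y_k)$. These projectors telescope, so
$$\sum_kN^{(k)}\preceq I.\tag{3}$$
By (2) and (3), the expected number of steps taken from points that are not deep is at most $128r$. Hence
$$\Pr[y_M\text{ is not deep}]\le128r/M=1/8.\tag{4}$$

*Embedding in continuous time.* Let the Gaussian vector of step $k$ be the increment of a Brownian motion $B$ over $[k-1,k]$, and reveal the index $t$ at the start of that interval. By the Clark–Ocone formula,
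$$y_k-y_{k-1}=\int_{k-1}^kK_s\,dB_s,$$
where $K_s$ is the conditional expectation of the Jacobian $J$ at time $s$. At deep points we set $K_s=0$.

Thus $Y_s=\int_0^sK\,dB$ is a continuous martingale with $Y_M=y_M-x$. Its matrix quadratic variation is $\langle Y\rangle_s=\int_0^sKK^\top$. Put $G_k=\sigma^{-2}(\langle Y\rangle_k-\langle Y\rangle_{k-1})$, and let $\mathbb E_{k-1}$ denote expectation given the first $k-1$ steps. The Lipschitz bound, Jensen's inequality, and (2) give
$$0\preceq G_k\preceq I,\qquad\mathbb E_{k-1}G_k\preceq2w_0I+6\,\mathbb E_{k-1}N^{(k)}.\tag{5}$$

*Bounding the quadratic variation.* We use the trace-exponential method of Ahlswede and Winter (2002). Let $Z_k=G_k/64-N^{(k)}/4$. Its operator norm is at most one, and $Z_k^2\preceq2G_k/64^2+N^{(k)}/8$. Therefore
$$e^{Z_k}\preceq I+Z_k+Z_k^2\preceq I+G_k/48-N^{(k)}/8.$$
By (5), $\mathbb E_{k-1}e^{Z_k}\preceq(1+w_0/24)I$. Applying the Golden–Thompson inequality once per step yields
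$$\mathbb E\operatorname{tr}\exp\Big(\sum_kZ_k\Big)\le r(1+w_0/24)^M\le2r.$$
With probability at least $7/8$, we thus have $\sum_kZ_k\prec\log(16r)I$. In view of (3),
$$\Pr[\langle Y\rangle_M\prec\Theta I]\ge7/8,\qquad\text{where }\Theta=64\sigma^2\big(\log(16r)+\tfrac14\big).\tag{6}$$

*Comparison with a Gaussian.* This step is standard; see, for example, Eldan and Lehec (2014). Let $\tau$ be the first time at which the largest eigenvalue of $\langle Y\rangle$ reaches $\Theta$, or $M$ if there is no such time. For each $\theta\in E$, the process
$$\exp\big(\mathrm i\langle\theta,Y_s\rangle+\tfrac12\theta^\top\langle Y\rangle_s\theta\big),$$
stopped at $\tau$, is a bounded martingale. For an independent standard Gaussian $g'$, the vector $Y_\tau+(\Theta I-\langle Y\rangle_\tau)^{1/2}g'$ therefore has characteristic function $e^{-\Theta|\theta|^2/2}$. It is distributed as $\sqrt\Theta\,g$, and Jensen's inequality gives $\mathbb E\|Y_\tau\|\le\sqrt\Theta\,\omega$.

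Hence $\|Y_\tau\|\le2\sqrt\Theta\,\omega$ with probability at least $1/2$. By (4) and (6), with probability at least $1/4$ this bound holds while $\tau=M$ and $y_M$ is deep. Finally, $\sqrt\Theta\le C\log^{3/2}(2r)$. ∎

*Proof of Theorem 3.3.* Take $y$ from Proposition 3.5. If $y$ is a vertex, we are done. Otherwise consider
$$K=(F(y)-y)\cap\{a:\|a\|\le4\omega\}.$$
Jensen's inequality gives $\mathbb E\|\Pi(y)g\|\le\omega$. Since $y$ is deep, Markov's inequality shows that $K$ has Gaussian measure at least $1/2$ in $V(y)$.

The edge directions of $F(y)$ span $V(y)$. So $V(y)$ has a basis of vectors in $\Lambda$ of length at most one. Let $\Lambda'$ be the lattice they generate, and let $z^0$ be a vertex of $F(y)$. By (F4), there is $z\in z^0+\Lambda'$ with $z-y\in K$. Then $z\in P\cap\Lambda$ and $\|z-y\|\le4\omega$. ∎

### 3.2. From Polytopes to Markets

**Lemma 3.6.** *Let $P_1,\dots,P_n\subset\mathbb R^m$ be integral polytopes whose edges are parallel to vectors in $\mathcal D$, and let $y_i\in P_i$. There are $z_i\in P_i\cap\mathbb Z^m$ with*
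$$\|\ell(z)-\ell(y)\|\le C\log^{3/2}(2m)\,\Gamma(\mathcal D).$$

*Proof.* Let $P=\prod_iP_i$. Replace $y$ by a vertex of $\{y'\in P:\ell(y')=\ell(y)\}$. Then $\ell$ is injective on $V(y)$, since otherwise $y$ could be moved in two opposite directions within this set. In particular, $\dim V(y)\le m$. If the dimension is zero, take $z=y$.

Otherwise fix an admissible $S$ and a vertex $z^0$ of $F(y)$, and put $W=S^{-1}\ell$. Each edge of $F(y)$ is parallel to an integer vector with some $d\in\mathcal D$ in one block and zeros elsewhere. Its image under $W$ has length at most one.

Apply Theorem 3.3 in $E=W(V(y))$ to the polytope $W(F(y)-z^0)$, the lattice $W(V(y)\cap\mathbb Z^{nm})$, and the norm $a\mapsto\|Sa\|$. A standard Gaussian in $E$ is an orthogonal projection of one in $\mathbb R^m$, so $\omega\le\mathbb E\|Sg\|$. The resulting lattice point pulls back to an integer point $z\in F(y)$. There are only finitely many such points, so we may pass to the infimum over $S$. ∎

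*Proof of Theorem 3.1.* Since $u\in\sum_i\operatorname{conv}X_i$, the polyhedral function $\mu$ is bounded below and has a minimizer $\lambda$. By (1), there are $y_i\in\operatorname{conv}D_i(\lambda)$ with $\ell(y)=u$. Apply Lemma 3.6 to these polytopes. By concavity, the resulting bundles $z_i$ belong to $D_i(\lambda)$. Thus
$$\operatorname{imb}(\mathcal D)\le C\log^{3/2}(2m)\,\Gamma(\mathcal D).$$
The upper bound in (b) follows from (F3).

In the maximum norm we get $C\log^2(2m)\gamma_2(\mathcal D)$, which is at most $C\log^3(2m)\operatorname{hd}_\infty(\mathcal D)$ by (F2). The number $h=\operatorname{hd}_\infty(\mathcal D)$ is a positive integer. If $h\ge2$, then $h\le2(h-1)$, and the case $h=1$ is (F1).

Both lower bounds are proved in Proposition 6.1. ∎

## 4. Regret Bounds

We now require exact market clearing. Regret scales with the valuations, so the cost of absorbing an imbalance has to be normalized. We consider two normalizations.

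### 4.1. Markets with a Dealer

A *dealer* is an additional player $0$ with bundle set $\mathbb Z^m$ and valuation $\pi_0(x_0)=-\|x_0\|$. For the $\ell_1$-norm, this is a balancing party that pays a fixed penalty per unit. The dealer's regret counts towards the total. Its best utility is zero if the dual norm satisfies $\|\lambda\|_*\le1$, and infinite otherwise. The symbols $\ell$ and $\mu$ continue to refer to players $1,\dots,n$.

**Theorem 4.1.** *Every market of type $\mathcal D$ together with a dealer has a $\Delta$-regret Walrasian equilibrium with $\Delta\le C\log^5(2m)\operatorname{hd}(\mathcal D)$ in which only the dealer has regret. In some such market, every outcome that clears exactly has regret at least $(\operatorname{hd}(\mathcal D)-\kappa)/2$.*

*Proof.* Let $\lambda$ minimize $\mu$ over the dual unit ball. By (1), there are $y_i\in\operatorname{conv}D_i(\lambda)$ such that $y_0=u-\ell(y)$ satisfies $(\lambda'-\lambda)^\top y_0\ge0$ for all $\lambda'$ in the ball. Hence $\lambda^\top y_0=-\|y_0\|$.

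Round $y$ to $z$ by Lemma 3.6, and give the dealer $z_0=u-\ell(z)$. The market clears, and players $1,\dots,n$ have no regret. The dealer's regret is
$$\|z_0\|+\lambda^\top z_0\le2\|z_0-y_0\|=2\|\ell(z)-\ell(y)\|.$$
Now use (F3). The lower bound is Proposition 6.1. ∎

### 4.2. Monotone Markets

We turn to the monotone model of Duguet et al. (2025), which has no dealer. Here $u\ge0$ and $X_i=\{z\in\mathbb Z^m:0\le z\le u\}$, and each $\pi_i$ is nondecreasing with $\pi_i(0)=0$. Market clearing means
$$\lambda\ge0,\qquad\ell(x)\le u,\qquad\lambda^\top(u-\ell(x))=0.\tag{7}$$
We call the market *normalized* if adding one unit of one good raises any value by at most one. A type is *closed under zeroing entries* if it contains every nonzero vector obtained from one of its members by setting some entries to zero.

**Theorem 4.2.** *Every normalized monotone market of type $\mathcal D$ has an outcome satisfying (7) with regret at most*
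$$C\log^{3/2}(2m)\,\Gamma_1(\mathcal D)\le C\log^5(2m)\operatorname{hd}_1(\mathcal D).$$
*If $\mathcal D\subseteq\{0,\pm1\}^m$ is closed under zeroing entries, some such market has minimal regret at least $\operatorname{hd}_1(\mathcal D)/4-m/2$.*

*Proof.* Minimize $\mu$ over $\lambda\ge0$. Whenever $\lambda_j\ge1$, each player has an optimal bundle without good $j$. Lowering such a price to one therefore leaves every $v_i$ unchanged and does not increase $\mu$. So we may assume $\lambda\in[0,1]^m$.

By (1), there are $y_i\in\operatorname{conv}D_i(\lambda)$ such that $(y,\lambda)$ satisfies (7). Round $y$ to demanded bundles $z$ by Lemma 3.6.

If $\ell_j(z)>u_j$, remove the excess units of good $j$ from their holders. If $\ell_j(z)<u_j$ and $\lambda_j>0$, give the missing units to any player. In both cases at most $|\ell_j(z)-\ell_j(y)|$ units are involved. The resulting allocation satisfies (7). Marginal values and prices lie in $[0,1]$, so each unit changes a player's utility by at most one. The regret is thus at most $\|\ell(z)-\ell(y)\|_1$, and (F3) gives the second inequality.

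The lower bound is Proposition 6.2. ∎

## 5. Polynomial-Time Algorithms

We make no running-time claim for Theorem 3.3. For 0/1 polytopes, a different walk is both sharper and efficient. An *edge vector* is the difference of two adjacent vertices.

**Theorem 5.1.** *Let $P$ be a 0/1 polytope, and let $W$ be a linear map with $|Wd|\le1$ for every edge vector $d$ of $P$. For each $x\in P$ there is a random vertex $z$ with $\mathbb Ez=x$ and*
$$\mathbb E\exp\langle\theta,W(z-x)\rangle\le\exp(5|\theta|^2)\qquad\text{for all }\theta.$$

*Proof.* A *step* from $y$ in a nonzero direction $a\in V(y)$ moves to one of the two endpoints of $(y+\mathbb Ra)\cap F(y)$, with probabilities that preserve the mean. Every step lowers $\dim F(y)$.

Starting from $x$, take steps in $\ker W$ until $W$ is injective on $V(y)$. From now on, measure lengths and angles through $W$. After an orthogonal projection, we may regard $\theta$ as a vector of this space.

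The remaining walk proceeds in phases until it reaches a vertex. A phase selects a coordinate $p$ with $0<y_p<1$. Until $y_p$ is integral, it steps in the direction of the shortest $a\in V(y)$ with $a_p=1$. While $y_p$ is fractional, $F(y)$ has vertices with both values of coordinate $p$. Its graph is connected, so it has an edge vector $d$ with $d_p=1$. Thus $a$ exists and has length at most one.

*Orthogonality.* Let $a^1,a^2,\dots$ be the directions in one phase, with corresponding spaces $V_1\supset V_2\supset\cdots$. Put $b^1=a^1$ and $b^t=a^t-a^{t-1}$ for $t>1$.

By minimality, $a^t$ is orthogonal to $V_t\cap\{a:a_p=0\}$. This subspace contains all later $b$-vectors of the phase, as well as all directions of later phases. Hence the $b$-vectors of the entire walk are pairwise orthogonal.

The displacement after $t$ steps of a phase is $\sum_{k\le t}c_kb^k$. Here $c_k$ is the change in $y_p$ during steps $k,\dots,t$, so $|c_k|\le1$. The displacement therefore has length at most that of $a^t=\sum_{k\le t}b^k$, which is at most one.

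*The exponential moment.* Let $U_t$ be the inner product of this displacement with $\theta$. Let $q_t$ be the squared length of the projection of $\theta$ onto $\operatorname{span}(b^1,\dots,b^t)$. Then $U_t$ is a martingale with $U_t^2\le q_t$. Moreover, $q_t$ is nondecreasing and is known before step $t$.

Write $U$ and $q$ for the values at the end of the phase. Let $U'$ be the martingale stopped just before the first step with $q_t>1/4$, or $U'=U$ if there is no such step. Then $|U'|\le1/2$, and $U'$ has mean zero given the earlier phases. We claim that
$$e^{U-5q}\le1+U'.$$

- If $q\le1/4$, then $U=U'$, and $e^{U-U^2}\le1+U$ holds for $|U|\le1/2$.
- If $q>1/4$, then $U-5q\le\sqrt q-5q\le-3/4$, and $e^{-3/4}<1/2\le1+U'$.

So $e^{U-5q}$ has conditional mean at most one in every phase. By orthogonality, the values $q$ of all phases sum to at most $|\theta|^2$. Multiplying over the phases proves the theorem. ∎

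For the computational result, assume rational values of polynomial encoding length. Assume also polynomial-time valuation oracles, and polynomial-time demand oracles that accept arbitrary rational prices. Let $\mathcal D_s$ consist of the nonzero vectors in $\{0,\pm1\}^m$ with at most $s$ nonzero entries.

**Corollary 5.2.** *The following can be computed in expected polynomial time.*

*(a) For a market of type $\mathcal D$ with $X_i\subseteq\{0,1\}^m$, given a rational matrix $\Sigma=SS^\top$ with $S$ admissible: prices $\lambda$ and bundles $z_i\in D_i(\lambda)$ with*
$$\mathbb E\|\ell(z)-u\|_\infty\le\sqrt{20\log(2m)\max_j\Sigma_{jj}}.$$
*For $\mathcal D=\mathcal D_s$, one may take $\Sigma=sI$.*

*(b) For a normalized monotone market with $u\ge\mathbf 1$, in which each valuation depends only on the set of goods received and its restriction to $\{0,1\}^m$ has type $\mathcal D_s$: an outcome satisfying (7) with expected regret at most $m\sqrt{10s}$. Here the oracles are those of the restrictions.*

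*Proof.* Choose $\lambda$ and $y$ as in the proof of Theorem 3.1 for (a), and as in the proof of Theorem 4.2 for (b). In (b), use the demand sets within $\{0,1\}^m$. This does not change $v_i$ at nonnegative prices.

Apply Theorem 5.1 to $P=\prod_i\operatorname{conv}D_i(\lambda)$ and $W=S^{-1}\ell$, with $S=\sqrt s\,I$ in (b). Edge vectors of 0/1 polytopes are primitive, so the hypothesis on $W$ holds. The error $\xi=\ell(z)-\ell(y)$ satisfies $\mathbb Ee^{t\xi_j}\le e^{5t^2\Sigma_{jj}}$ for all $t\in\mathbb R$. The usual bound on subgaussian maxima gives (a). We also get $\mathbb E\xi_j^2\le10\Sigma_{jj}$, so the repair in the proof of Theorem 4.2 gives (b).

It remains to bound the running time. A demand query at $\lambda-\epsilon c$, with a sufficiently small $\epsilon>0$ of polynomial encoding length, maximizes $c$ over $D_i(\lambda)$. The equivalence of optimization and separation (Grötschel, Lovász, and Schrijver 1993) then yields $\lambda$, $y$, the spaces $V(y)$, and the endpoints of each step.

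There are at most $nm$ steps. Each direction depends only on a face, a coordinate, and $\Sigma$, so it has polynomial encoding length. Each new point is an affine function of the previous one with coefficients of polynomial encoding length. Hence all iterates have polynomial encoding length. ∎

## 6. Lower Bounds

Both constructions place the supply halfway between two options of every player. This is the half-integral rounding obstruction of Lovász et al. (1986). In each proof, $B\subseteq\mathcal D$ attains the hereditary discrepancy.

### 6.1. Players with Two Bundles

**Proposition 6.1.** *For every demand type and every norm, some market of that type has imbalance at least $(\operatorname{hd}(\mathcal D)-\kappa)/2$. After a dealer is added, its minimal regret is at least the same amount.*

*Proof.* Let $O$ be the set of coordinates in which $\sum_{d\in B}d$ is odd. Create a player with bundle set $\{0,d\}$ for each $d\in B$, and one with bundle set $\{0,e_j\}$ for each $j\in O$. All values are zero, and the supply is
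$$u=\tfrac12\Big(\sum_{d\in B}d+\sum_{j\in O}e_j\Big)\in\mathbb Z^m.$$
The vectors $d$ are primitive, so this market has type $\mathcal D$. For every allocation $x$, the vector $2(\ell(x)-u)$ is a signed sum of $B$ plus a point of $[-1,1]^m$. This proves the first claim.

With a dealer, an outcome that clears exactly has regret at least $\mu(\lambda)+\|u-\ell(x)\|$. Since all values are zero and $u\in\sum_i\operatorname{conv}X_i$, we have $\mu(\lambda)\ge0$. ∎

### 6.2. Monotone Valuations

**Proposition 6.2.** *Let $\mathcal D\subseteq\{0,\pm1\}^m$ be closed under zeroing entries. Some normalized monotone market of type $\mathcal D$ has minimal regret at least $\operatorname{hd}_1(\mathcal D)/4-m/2$. Its valuations depend only on the set of goods received, and they also have type $\mathcal D$ on $\{0,1\}^m$.*

*Proof.* Write $d=d^+-d^-$ with disjointly supported 0/1 vectors. Put
$$u^0=\tfrac12\sum_{d\in B}(d^++d^-),\qquad u=\lceil u^0\rceil.$$
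Every coordinate is used by some member of $B$, since otherwise adding a unit vector to $B$ would increase its discrepancy. Thus $u\ge\mathbf 1$. For each $d\in B$, create a player with valuation
$$\pi_d(z)=\max_{a\in\{d^+,d^-\}}\Big\{\sum_j\min(z_j,a_j)-\tfrac12\|a\|_1\Big\}+c_d,$$
where $c_d$ is chosen so that $\pi_d(0)=0$. All marginal values lie in $[0,1]$.

*The demand type.* At given prices, the maximizers of the two terms are the integer points of two boxes $R^+$ and $R^-$. The demand set consists of one or both of them. In a coordinate with $d_j=1$, their sides are as follows.

| | $\lambda_j<0$ | $\lambda_j=0$ | $0<\lambda_j<1$ | $\lambda_j=1$ | $\lambda_j>1$ |
|---|---|---|---|---|---|
| $R^+$ | $\{u_j\}$ | $[1,u_j]$ | $\{1\}$ | $[0,1]$ | $\{0\}$ |
| $R^-$ | $\{u_j\}$ | $[0,u_j]$ | $\{0\}$ | $\{0\}$ | $\{0\}$ |

The rows are exchanged if $d_j=-1$, and the sides agree if $d_j=0$. So corresponding endpoints of the sides differ by $0$ or $d_j$.

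An edge of $\operatorname{conv}(R^+\cup R^-)$ either contains an edge of one box or joins corresponding vertices of the two boxes. It is therefore parallel to a unit vector or to $d$ with some entries zeroed. Also, for $0<t<1$, an integer point of $tR^++(1-t)R^-$ lies in both boxes. This proves concavity. The same argument applies with $\mathbf 1$ in place of $u$.

*The regret.* Let $(x,\lambda)$ satisfy (7), and put $c=\sum_dc_d$. Then $\operatorname{Reg}(x,\lambda)=\mu(\lambda)-\sum_d\pi_d(x_d)$. Averaging each player's utility over $d^+$ and $d^-$ gives
$$\mu(\lambda)\ge\tfrac12\|u^0\|_1+c+\lambda^\top(u-u^0)\ge\tfrac12\|u^0\|_1+c.$$
Let $a^d$ attain the maximum in $\pi_d(x_d)$, and put $a=\sum_da^d$. Then
$$\sum_d\pi_d(x_d)\le\sum_j\big(\min(a_j,u_j)-\tfrac12a_j\big)+c=\tfrac12\|u\|_1-\tfrac12\|a-u\|_1+c.$$
The vector $2(a-u^0)$ is a signed sum of $B$, and $\|u-u^0\|_1\le m/2$. Consequently,
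$$\operatorname{Reg}(x,\lambda)\ge\tfrac12\|a-u^0\|_1-\|u-u^0\|_1\ge\tfrac14\operatorname{hd}_1(\mathcal D)-\tfrac m2.\qquad∎$$

**Corollary 6.3.** *For $1\le s\le m$, some market in the class of Corollary 5.2(b) has minimal regret at least $m(\sqrt s/64-1/2)$.*

*Proof.* Let $k$ be the largest power of two not exceeding $s$, and put $m'=k\lfloor m/k\rfloor\ge m/2$. Let $H$ be the block-diagonal $m'\times m'$ matrix with Hadamard blocks of order $k$. Its columns, padded with zeros, belong to $\mathcal D_s$, and $|\det H|=k^{m'/2}$.

Put $h=\operatorname{hd}_1(\mathcal D_s)$. Round a dyadic coefficient vector one binary digit at a time, starting with the last digit. Removing digit $t$ changes its image under $H$ by at most $2^{-t}h$ in the $\ell_1$-norm. Hence the closed $\ell_1$-balls of radius $h$ around $H\mathbb Z^{m'}$ cover $\mathbb R^{m'}$.

Comparing volumes gives $(2h)^{m'}/m'!\ge k^{m'/2}$. Therefore $h\ge m'\sqrt k/(2e)\ge m\sqrt s/16$, and Proposition 6.2 completes the proof. ∎
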